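# HOW MUCH OF HEX MUST BE EXPLORED TO CERTIFY A SADDLE POINT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A restricted fixed point certifies a saddle point of a turn game using only the states that remain reachable when one player's policy is frozen. We ask how small this set can be in Hex. On the standard Hex and Y boards, we prove that an exponentially small fraction of the states suffices, and that saddle-point exploration with one pruning rule stays within such a fraction for its entire run. When Hex is played on an arbitrary graph with $N$ cells, deciding whether $K$ states suffice is NEXP-complete, although deciding the winner is only PSPACE-complete. The minimum is NEXP-hard even to approximate within a factor $2^{N^{1-\epsilon}}$. Consequently, with no complexity assumption, no polynomial-time test can predict the attainable savings to that accuracy. The main tool embeds space-bounded placement games into Hex, position by position, with sublinearly many extra cells.

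## 1 INTRODUCTION

We study the least number of states on which a saddle point of a zero-sum turn game can be certified. For a policy $\pi$ of either player, let $R(\pi)$ be the set of states reachable when that player follows $\pi$ and the opponent is unconstrained. Anonymous (n.d.) calls $Q^\dagger$ a *restricted fixed point* if it satisfies the Bellman equation on $R(\pi_1^\dagger)\cup R(\pi_2^\dagger)$, where $\pi_1^\dagger,\pi_2^\dagger$ are greedy for $Q^\dagger$, and proves that these policies form a saddle point. Our subject is

$$\kappa:=\min\big|R(\pi_1^\dagger)\cup R(\pi_2^\dagger)\big|, \tag{1}$$

where the minimum is over restricted fixed points and their greedy policies. The saddle-point exploration (SPE) algorithm of that paper visits at least $\kappa$ states, however it represents its Q-function.

The experiments with SPE suggest that the explored fraction of Hex and Y shrinks as the board grows, and the paper ends by asking which games allow such savings. We examine this question with the rules of Hex held fixed, so that only the board varies.

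Our first result proves the observed trend asymptotically. On standard Hex and Y boards, $\kappa$ is an exponentially small fraction of the state space. So is the set explored by a pruned form of SPE (Theorem 1).

Our second result is an embedding. Consider a game in which the players fill $n$ cells and the first player tries to reach a target set of positions. If the target can be recognized in small space, then about $\sqrt n\log n$ additional cells make the rules of Hex enforce this game (Theorem 2).

Our main result uses the embedding to show that computing $\kappa$ from the board is NEXP-hard, even very approximately (Theorem 3). Unless PSPACE = NEXP, finding out how much of a game must be explored is strictly harder than solving it. The cause is that different move orders reach the same position. A policy that visits few states must behave consistently across lines of play that never occur together, and this imitates two provers who cannot communicate.

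### RELATED WORK

For *certificates in game trees*, Knuth & Moore (1975) show that about the square root of the number of leaves suffices in uniform trees. Zhang & Sandholm (2020) extend certificates to imperfect information and prove logarithmic hardness of approximating the smallest one. They note that the problem takes linear time on perfect-information trees. For AND/OR graphs given explicitly, hardness of approximation follows from work on monotone circuits (Alekhnovich et al., 2001; Dinur & Safra, 2004). We borrow the label-counting argument of that line of work. Succinct encodings often raise NP-hardness to NEXP-hardness (Papadimitriou & Yannakakis, 1986), but this presumes freedom to design the transition rules. In Hex every empty cell is a legal move, no stone is removed, and every deviation adds states to (1).

On the *complexity of Hex*, deciding the winner is PSPACE-complete on graphs (Even & Tarjan, 1976) and for positions on the standard board (Reisch, 1981). Our gadgets use chains of threats in the manner of Even and Tarjan. Those reductions preserve the winner, whereas ours must also control how many positions a winning policy reaches. Campbell (2004) and Casco et al. (2026) measure winning strategies by path length and number of moves. We know of no earlier classification of the complexity of (1) for Hex.

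*Inferior moves* are a standard tool of Hex solvers (Björnsson et al., 2006; Henderson & Hayward, 2013). The domination in Section 3 is an instance of their dead-cell reasoning. What we add is a pattern that can only be completed by a dominated move, which turns local pruning into a bound on the number of states.

## 2 CONNECTION GAMES AS TURN GAMES

### 2.1 BOARDS AND STATES

A *board* is an undirected graph with two terminals $\sigma,\tau$. Its other $N$ vertices are *cells*. Black ($\mathsf P_1$) and White ($\mathsf P_2$) alternately claim empty cells, with Black first. Black wins on owning all cells of some $\sigma$–$\tau$ path, and White wins on owning a cell of every such path.

Standard Hex is the case of a rhombus of hexagons, where each player joins two opposite sides. In Y, the hexagons form a triangle and each player tries to join all three sides with one group. None of these games has draws, and continuing until the board is full does not change the winner.

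The state space $\mathcal S$ consists of the unfinished positions reachable from the empty board, so $|\mathcal S|\le 3^N$. We do not count the absorbing game-over state. A position is *balanced* if it has equally many black and white stones.

### 2.2 RESTRICTED FIXED POINTS AND SADDLE POINTS

A move that ends the game earns its player reward 1, and other moves earn 0. Writing $sa$ for the result of move $a$ at state $s$, the Bellman equation is

$$Q(s,a)=\begin{cases}1&\text{if $a$ ends the game},\\ -\max_{a'}Q(sa,a')&\text{otherwise.}\end{cases} \tag{2}$$

Its solution on all of $\mathcal S$ is denoted $Q^*$. A pair of policies is a saddle point exactly when one of them wins against every opposing policy.

**Proposition 1** (Reduction to saddle points). *In these games, $\kappa$ is the minimum of $|R(\pi_1)\cup R(\pi_2)|$ over all saddle points $(\pi_1,\pi_2)$.* □

The proof is in Appendix A.1.

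## 3 STANDARD BOARDS

A *flower* consists of a cell and its six neighbors, all of one color, such that the twelve surrounding cells lie on the board and are empty. A move is *admissible* if the new stone does not belong to a flower.

*Pruned SPE* keeps a table $Q$, initially zero, and repeats three steps.

1. Extract policies $\pi_1,\pi_2$ that maximize $Q$ over admissible moves.
2. For each $\pi_i$, sample exactly the state-action pairs that can occur with $\pi_i$ frozen, and compute the opponent's best-response value. Stop if the policies form a saddle point.
3. Assign the right-hand side of (2) to each sampled pair, in any order, taking the maximum over admissible moves.

This is deterministic SPE with its optional exploration omitted and its outer maxima restricted. The opponent in step 2 may use all moves, so the test concerns the original game.

**Theorem 1** (Exponential savings). *There is a constant $\theta<1$ such that, on every sufficiently large standard Hex or Y board, pruned SPE terminates at a saddle point after visiting at most $\theta^N|\mathcal S|$ distinct states. In particular, $\kappa\le\theta^N|\mathcal S|$.* □

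Appendix A.2 shows that some optimal move is always admissible. A player who makes only admissible moves never owns a flower, whereas all but an exponentially small fraction of positions contain flowers of both colors. The proof allows any $\theta>(1-3^{-19})^{1/19}$. This establishes exponential decay, but does not account for the size of the savings measured on small boards.

## 4 ARBITRARY BOARDS

### 4.1 EMBEDDING PLACEMENT GAMES

Let $W$ be a set of balanced positions on $n$ cells. We say that $W$ *has space $m$*, where $m\ge\log n$, if a fixed deterministic machine decides membership using read-only access to the position and a work tape of length $m$. The initial content of the tape is part of the description of $W$.

**Theorem 2** (Embedding). *Let $n$ be even and let $W$ have space $m$. In time polynomial in $n$ and $m$, one can construct a board consisting of the $n$ "main" cells and an even number $O(\sqrt n\log n)+m^{O(1)}$ of "control" cells, with the following properties.*

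*(a) Suppose all control cells are empty. If Black is to move and the main position is in $W$, then Black can force a win. If White is to move, then every move on a control cell loses.*

*(b) Suppose White has a strategy $\varphi$, for alternate play on the main cells alone, under which no position of $W$ ever occurs. Then White has a winning strategy on the board with three consecutive stages:*

1. *White answers main moves according to $\varphi$, and control moves with control moves.*
2. *At most one stone is placed on a main cell.*
3. *White answers each move with its partner in a perfect matching of the empty cells. Some pairs are prescribed, and together they contain at most one main cell. The other pairs may be chosen freely.* □

The control cells implement two referees. Black can activate either one by a chain of threats, and wins if the main position is in $W$ or has a surplus black stone. A single white stone cannot disable both referees, while activating one disables the other. Each referee ultimately reads just one main cell, addressed by its row and column, which keeps the overhead sublinear. Appendix A.3 gives the construction.

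### 4.2 COMPLEXITY OF THE SMALLEST RESTRICTED FIXED POINT

**Theorem 3** (NEXP-completeness). *Given a board and an integer $K$ in binary, deciding whether $\kappa\le K$ is NEXP-complete. For every fixed $\epsilon>0$, it is NEXP-hard to distinguish*

$$\kappa\le K\qquad\text{from}\qquad \kappa\ge 2^{N^{1-\epsilon}}K,$$

*even on boards that White is promised to win.* □

In the reduction (Appendix A.4), Black poses a pair of questions and White answers both. One answer is recorded, and the rest of the exchange is erased by filling its cells. Black can then force a very large family of continuations, which is counted once per distinct record. White keeps the number of records small only if each answer depends little on the other question.

The time hierarchy theorems turn this into an unconditional statement.

**Corollary 1.** *No polynomial-time algorithm estimates $\kappa$ within a factor $2^{N^{1-\epsilon}}$, and the property $\kappa\le K$ is not in NP.* □

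The construction also yields boards with $\kappa\ge3^{N-O(\sqrt N\log N)}$, so Theorem 1 depends on the geometry of the standard boards.

## 5 CONCLUSIONS AND OUTLOOK

Restricted fixed points give provable exponential savings in standard Hex and Y. Across all Hex boards, the size of the savings admits no efficiently checkable characterization. Efficient criteria must therefore be partial, as the flower argument is, or apply to narrower classes of games.

Our hard boards are not planar, and we do not know whether Theorem 3 holds for planar boards or with a gap $2^{\Omega(N)}$. The true growth rate of $\kappa$ on the standard board also remains open.

## 6 REPRODUCIBILITY STATEMENT

No result relies on computation. The appendix contains all proofs. Beyond textbook facts, they use the saddle-point property of restricted fixed points and two published theorems on two-prover systems, stated in Appendix A.4.

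## REFERENCES

M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1), 2001.

Anonymous. Reinforcement learning for saddle-point equilibria without full state exploration. Manuscript under review, n.d.

S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

Y. Björnsson, R. Hayward, M. Johanson, and J. van Rijswijck. Dead cell analysis in Hex and the Shannon game. In *Graph Theory in Paris*, 2006.

G. Campbell. On optimal play in the game of Hex. *Integers*, 4:G02, 2004.

S. Casco, M. J. Pacifico, and D. Sanhueza. Optimal play in Hex on finite and infinite boards. arXiv:2607.28138, 2026.

I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5), 2004.

S. Even and R. E. Tarjan. A combinatorial problem which is complete in polynomial space. *Journal of the ACM*, 23(4), 1976.

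U. Feige and L. Lovász. Two-prover one-round proof systems: their power and their problems. In *STOC*, 1992.

P. Henderson and R. Hayward. Captured-reversible moves and star decomposition domination in Hex. *Integers*, 13:G1, 2013.

D. Knuth and R. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 6(4), 1975.

C. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71(3), 1986.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

S. Reisch. Hex ist PSPACE-vollständig. *Acta Informatica*, 15, 1981.

W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2), 1970.

B. H. Zhang and T. Sandholm. Small Nash equilibrium certificates in very large games. In *NeurIPS*, 2020.

## A TECHNICAL APPENDIX

### A.1 PROOF OF PROPOSITION 1

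Greedy policies of a restricted fixed point form a saddle point (Anonymous, n.d., Theorem 2). Conversely, take a saddle point with winning policy $\pi_w$ and losing policy $\pi_l$, and put $U=R(\pi_w)\cup R(\pi_l)$.

Define $X\subseteq R(\pi_l)$ by backward induction. A state of the loser in $R(\pi_l)$ belongs to $X$ if some move ends the game or leads into $X$. A state of the winner in $R(\pi_l)$ belongs to $X$ if all moves lead into $X$. The loser can force a win from $X$, so $X$ is disjoint from $R(\pi_w)$.

Set $V=1$ on the loser's states in $X$ and the winner's states outside $X$, and $V=-1$ elsewhere. For $s\notin U$, put $Q^\dagger(s,\cdot)=V(s)$. For $s\in U$, put $Q^\dagger(s,a)=1$ if $a$ ends the game, and $Q^\dagger(s,a)=-V(sa)$ otherwise.

We claim that $\max_aQ^\dagger(s,a)=V(s)$ everywhere. On $R(\pi_l)$ this is the definition of $X$. On $R(\pi_w)$, the move of $\pi_w$ has value 1, and every move of the loser stays in $R(\pi_w)$ and has value $-1$. The claim follows, and hence (2) holds on $U$.

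The policy $\pi_w$ is greedy on $R(\pi_w)$. In $X$, a greedy move of the loser ends the game or stays in $X$. In $R(\pi_l)\setminus X$, all the loser's moves tie, so we may keep those of $\pi_l$. These greedy policies reach only states of $U$. ■

### A.2 PROOF OF THEOREM 1

**Lemma 1.** *At every state, some optimal move is admissible.*

*Proof.* Say Black is to move, the other case being symmetric. Suppose that the move $c$ completes a flower $F$. Choose a surrounding cell $e$ adjacent to two outer cells of $F$, one of which is $c$ unless $c$ is the center. The set $F'=(F\setminus\{c\})\cup\{e\}$ is connected.

The move $e$ is admissible. Indeed, a flower is an entire connected group of seven stones, so a flower containing $e$ would equal $F'$. But $F'$ shares six cells with $F$, and distinct seven-cell hexagons share at most four.

Every neighbor of $c$ belongs to $F'$ or is adjacent to it, and $c$ is not a border cell. Once $F'$ is black, the color of $c$ therefore has no effect on whether Black connects.

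If Black wins after $c$, let Black play $e$ instead and follow the same strategy, with the names $c$ and $e$ exchanged, until the board is full. The final black set together with $c$ contains a winning set. Since $F'$ is black, it also wins without $c$. ■

*Termination.* Let $V(s)$ be the maximum of $Q(s,\cdot)$ over admissible moves. All entries lie in $\{-1,0,1\}$. By induction over the updates, a nonzero entry equals $Q^*$ and never changes again. For the induction step, Lemma 1 shows that a nonzero $V(s)$ equals $\max_aQ^*(s,a)$, and it too never changes.

Suppose that executing step 3 would change no entry. At every state of $R(\pi_i)$ the greedy move was sampled. Following greedy moves to the end of the game then gives $|V|=1$ throughout $R(\pi_i)$. Thus $\pi_i$ moves optimally throughout $R(\pi_i)$, for both $i$, and step 2 would have stopped. Each failed test therefore fixes a new entry, so the algorithm terminates.

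*Counting.* A flower can appear only when one of its own stones is placed. Every visited state consequently lacks black flowers or lacks white flowers. The 19-cell hexagons tile the grid, so the board contains $N/19-O(\sqrt N)$ disjoint ones. The number of visited states is at most

$$2\cdot3^N(1-3^{-19})^{N/19-O(\sqrt N)}.$$

On $k$ cells there are at least $3^k/(2k+1)$ balanced positions, since the central trinomial coefficient is the largest. Every balanced position with an empty border is a state. Hence $|\mathcal S|\ge3^{N-O(\sqrt N)}$, which gives the bound on the visited fraction. Proposition 1 gives the bound on $\kappa$. ■

### A.3 PROOF OF THEOREM 2

Encode the main position by $2n$ bits: $y_{e,1}=1$ if cell $e$ is black, and $y_{e,2}=1$ if $e$ is not white. Their sum $|y|$ is $n$ plus Black's surplus of stones.

In a *query game*, the players choose the input bits of a circuit, one at a time in a fixed order. The circuit outputs "true", "false", or an index $(e,j)$. Black wins on "true", and on an index with $y_{e,j}=1$. The next lemma combines the bisection of Savitch (1970) with the pseudo-complements of Berkowitz (1982).

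**Lemma 2.** *One can construct in polynomial time a query game of size $m^{O(1)}$ that Black wins whenever $|y|=n+1$, and that Black wins for $|y|=n$ exactly when the position is in $W$.*

*Proof.* Black can defend a lower bound on a sum of bits as follows. Black splits the bound into nonnegative integer bounds for the two halves of the index range, and White selects a half. At a single index, the output is "true" if the bound is 0. It is that index if the bound is 1 and the index occurs in the sum, and "false" otherwise. Black wins exactly when the original bound holds.

Black begins by claiming either that $|y|\ge n+1$ or that the machine accepts. The first claim is settled as above. For the second, normalize the machine to read one bit per step and to have a unique accepting configuration, which repeats. Black names the middle configuration of a run of length $2^{O(m)}$, and White selects a half. After $O(m)$ rounds one step remains, and Black states the value of the bit it reads.

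An illegal step or a malformed message gives "false". If the stated value is 1, the output is the index of that bit. If it is 0, Black must show that the other bits sum to at least $n$. For $|y|=n$, this is equivalent to the bit being 0. Dummy choices make the order of play fixed. ■

**Programs.** A *program* is an acyclic flowchart with one start arc. It acts on *flags*, all initially alive, and has the following nodes.

- $\mathrm{kill}(f)$ kills flag $f$ and continues. No route kills a flag twice.
- $\mathrm{test}(f)$ is a win for Black if $f$ is alive, and otherwise continues.
- A *Black choice* or *White choice* lets that player select outgoing arc 0 or 1.
- $\mathrm{read}(i)$ has no outgoing arc.

A write-once variable $g$ uses two flags, and setting $g=\beta$ means killing $f_{g,\beta}$. To branch on $g$, use a White choice whose branch $\beta$ begins with $\mathrm{test}(f_{g,\beta})$. White must take the correct branch or lose. Programs can therefore evaluate circuits with $O(1)$ nodes per gate.

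Arrange the main cells in a grid with at most $\lceil\sqrt n\rceil$ rows and columns. For each row, add three *row cells* adjacent to all its main cells. Add three *column cells* per column in the same way. Main cells have no other neighbors.

The program $M$ has the column cells among its flags, and proceeds as follows.

1. Let the players make the choices of the query game, store them, and evaluate its circuit.
2. If the output is "true", test a flag that is never killed.
3. Kill all column cells, except that output $(e,j)$ spares $j$ of those belonging to the column of $e$.
4. Go to $\mathrm{read}(i)$, where $i$ is the row of $e$, or row 1 for a constant output.

There is one read node per row, and column cells are never tested. With address decoding, $M$ has size $O(\sqrt n\log n)+m^{O(1)}$. Let $M'$ be a separate copy with rows and columns exchanged.

**The board.** Each program has three *sinks*, which are cells adjacent to $\tau$. An *exit* of a program is a cell adjacent to its three sinks. Every flag is an exit of its program.

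Replace arcs and nodes by the gadgets below. Each node has an entry cell $c$, adjacent to the cell $v$ of every incoming arc. The symbols $u_0,u_1$ denote the cells $u$ of its outgoing arcs. Apart from these and $f$, the named cells are private to the gadget.

| Gadget | Private exits | Edges |
|---|---|---|
| arc | $x,x',w$ | $u$–$u'$–$v$, $u$–$x$, $u'$–$x'$, $u'$–$p$–$w$, $v$–$q$–$w$ |
| $\mathrm{kill}(f)$ | none | $c$–$f$, $c$–$u_0$ |
| $\mathrm{test}(f)$ | $x$ | $c$–$f$, $c$–$x$, $c$–$u_0$ |
| Black choice | $r,x$ | $c$–$a$–$u_0$, $c$–$b$–$u_1$, $a$–$r$, $b$–$d$–$r$, $c$–$x$ |
| White choice | $r,x$ | $c$–$a$–$u_0$, $c$–$b$–$u_1$, $a$–$r$, $b$–$d$–$r$, $b$–$x$ |
| $\mathrm{read}(i)$ | $x$ | $c$–$x$, and $c$ to the three row cells of row $i$ (column cells for $M'$) |

Each program also has a *starter* $z_1,z_2,z_3$, forming a path from $\sigma$ to the cell $u$ of its start arc. The cell $z_i$ is adjacent to the $i$th sink of the *other* program.

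The *body* of a program consists of its gadgets and flags. Thus the column cells lie in the body of $M$ and the row cells in that of $M'$. If needed for parity, add an isolated cell to one body.

**Proof of (a).** By Lemma 2, it suffices to show that Black, to move, wins whenever Black wins the query game and the control cells are empty except for at most one white stone. By symmetry, assume that this stone lies outside the starter of $M$, the body of $M$, and the sinks of $M'$.

Black reserves two empty sinks of $M$ and two empty row cells per row, and answers a white move in a reserved pair by taking its partner. The two cells of such a pair are interchangeable in all paths used below. We may therefore treat one sink of $M$, and one row cell per row, as black.

Black takes $z_1,z_2,z_3$ in turn, forcing White to take the sinks of $M'$. Black then follows $M$ with a winning strategy for the query game. Below, parentheses show the reply that White must make to prevent a connection.

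- *Arc:* $u\,(x)$, $u'\,(x')$, $w\,(p)$, $v\,(q)$.
- *Kill:* $c\,(f)$.
- *Test:* $c\,(x)$ if $f$ is dead. If $f$ is alive, $c$ threatens both $f$ and $x$, and wins.
- *Black choice:* $c\,(x)$, followed by $a\,(r)$ for arc 0, or by $r\,(a)$, $b\,(d)$ for arc 1.
- *White choice:* Black takes $c$. After a reply in $\{b,x\}$, play $a\,(r)$ and use arc 0. After a reply in $\{a,d,r\}$, play $b\,(x)$ and use arc 1. After any other reply, play $b\,(x)$ and then $r$, which threatens both $a$ and $d$.

Unless Black has already won, the main position is unchanged, dead flags are white, and live flags are empty. Play reaches the read node with an output $(e,j)$ such that $y_{e,j}=1$, and continues $c\,(x)$. If $e$ is black, Black connects by taking a spared column cell. Otherwise $e$ is empty and $j=2$, so taking $e$ threatens both spared cells. ■

**Proof of (b).** White maintains disjoint *pairs* of empty cells and always answers a move in a pair with its partner. The rules below concern all other moves. A simple $\sigma$–$\tau$ path is *open* if it contains neither a white cell nor both cells of a pair. A path that has ceased to be open never reopens.

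The position is *sealed* if no open path remains on Black's turn. White then wins with any perfect matching of the empty cells that extends the pairs. This is stage 3.

*Stage 1.* Pair each starter cell with its adjacent sink. Answer main moves by $\varphi$. Answer a move in the body of a program by taking an empty cell of that program's starter. The stage ends when some starter is entirely black or contains a white stone.

*Beginning of stage 2.* If one starter contains a white stone, every open path runs through the whole of the other. Until that other starter is entirely black, White answers any unpaired move by taking one of its empty cells, which seals the position.

Up to symmetry, we may thus assume that the starter of $M$ is black and the sinks of $M'$ are white. The body of $M$ is empty, and that of $M'$ has at most one stone. The main position is balanced and outside $W$, so White wins the query game.

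In each arc of $M'$, pair two empty cells among $u,u',v$. A path that uses this arc and avoids the white sinks contains all three. Hence no open path uses an arc of $M'$.

*Following the program.* White maintains the following invariant: every open path begins with a fixed black path from $\sigma$, followed by a fixed empty cell, the *gate*. The first gate is the cell $u$ of the start arc of $M$. If Black makes an unpaired move other than the gate, White takes the gate and seals the position.

On an arc, White answers $u$ with $x$, answers $u'$ with $x'$ and pairs $\{p,w\}$, and answers $v$ with $q$. The successive gates are $u,u',v,c$.

When Black takes an entry cell $c$, White pairs $\{u',v\}$ and $\{q,w\}$ in every unused incoming arc. This closes all paths that leave $c$ backwards. White then proceeds according to the node.

- *Kill:* take $f$. The next gate is $u_0$.
- *Test of a dead flag:* take $x$. The next gate is $u_0$.
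- *White choice:* for arc 0, take $b$ and answer the gate $a$ with $r$. For arc 1, take $a$, answer the gate $b$ with $x$, and pair $\{d,r\}$.
- *Black choice:* take $x$, and answer Black's next unpaired move as follows.

| Black | White | New pairs | Continuation |
|---|---|---|---|
| $a$ | $r$ | $\{b,u_1\}$ | gate $u_0$ |
| $b$ | $a$ | $\{d,r\}$ | gate $u_1$ |
| $r$ | $a$ | none | gate $b$, answered by $d$; then gate $u_1$ |
| $u_1$ | $b$ | none | gate $a$, answered by $r$; then gate $u_0$ |
| $u_0$ | $a$ | $\{b,u_1\},\{d,r\}$ | sealed |
| other | $r$ | $\{a,u_0\},\{b,u_1\}$ | sealed |

The edge lists show that each case restores the invariant or seals the position. The required cells are available because the program is acyclic and kills no flag twice. In particular, when an unused incoming arc is closed, only its cell $u$ can have been played or paired before.

White branches correctly and follows a winning strategy for the query game, so only dead flags are tested. At the read node, White answers $c$ with $x$.

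An open path must now continue to a row cell of row $i$. Besides $c$ and the main cells of that row, such a cell is adjacent only to white sinks and to entry cells of kill nodes of $M'$. These entry cells lead only to arcs of $M'$. The path must therefore contain a main cell of row $i$ followed by a spared column cell.

For output "false" there is no spared cell. Otherwise the output is $(e,j)$ with $y_{e,j}=0$, and that main cell must be $e$. Either $e$ is white, or $e$ is empty and $j=1$. In the latter case, pair $e$ with the single spared cell. The position is sealed in every case.

A main move by Black during stage 2 is answered by sealing at once. The only main cell in a prescribed pair is $e$. This gives the stated form of the strategy. ■

### A.4 PROOF OF THEOREM 3

For membership in NEXP, guess two policies as tables, check the saddle-point property by backward induction, and count their reachable states. Proposition 1 shows that this decides $\kappa\le K$.

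**Two-prover systems.** A verifier draws a uniform string $\rho$, sends questions $q_1(\rho),q_2(\rho)$ to two separated provers, and accepts or rejects their answers. The *value* is the largest achievable acceptance probability. We use two results.

- Every NEXP language has such a polynomial-time verifier with value 1 on yes-instances and at most $1/2$ on no-instances (Feige & Lovász, 1992).
- If the value is at most $3/4$ and answers have $\ell$ bits, then $k$-fold parallel repetition has value at most $2^{-c_0k/\ell}$, for an absolute constant $c_0>0$ (Raz, 1998).

Pad the random string and the answers to a common even length $\ell$, polynomial in the input length and at least as large.

We need every $\rho$ to have some accepted pair of answers. If this fails, the input is a no-instance, and we substitute a fixed system of value $3/4$: the questions are two random bits, and the first bits of the answers must sum to their product modulo 2. The machine deciding $W$ below can detect and handle this case in space $\ell^{O(1)}$.

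Fix a large even constant $C$ and repeat the system $\ell^C$ times. Random strings and answers now have length $\lambda=\ell^{C+1}$. On no-instances the value is at most $\omega=2^{-c_0\ell^{C-1}}$. Put $B=\ell^{C/2+1}$.

**A placement protocol.** An *erasable bit* has cells $a_0,a_1,b_0,b_1$. When Black writes $\beta$, Black takes $a_\beta$ and White takes $b_0$. When White writes $\beta$, Black takes $a_0$ and White takes $b_\beta$. To erase the bit, Black takes the remaining $a$-cell and White the remaining $b$-cell, leaving a pattern independent of $\beta$. A *permanent bit* has two cells, of which Black chooses one and White takes the other.

The protocol has six steps, each treating its bits in a fixed order.

1. Black writes $\rho$ in erasable bits.
2. White writes answers $\alpha_1,\alpha_2$, accepted for $\rho$, in erasable bits.
3. Black writes a *record* $(i,\rho',\alpha_i)$ with $q_i(\rho')=q_i(\rho)$ in permanent bits.
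4. All erasable bits are erased.
5. For each integer $\delta$ with $0<|\delta|<B$, Black writes a multiplicity in $\lceil2\log_2B\rceil$ permanent bits. These define a nondecreasing list $\delta_1,\dots,\delta_\mu$.
6. Play moves to $B^2$ *tail* cells, numbered consecutively. In round $t\le\mu$, Black takes a cell $e$ such that $e+\delta_t$ is an empty tail cell, and White takes $e+\delta_t$.

After step 4, the $h=16\lambda+2$ cells used so far are full, and their pattern encodes exactly the record.

We now express the protocol as a condition on positions. The number of stones determines the current move. During steps 1–5, a position is *allowed* if the tail is empty and each bit displays a pattern possible at that move. At the last white move of step 2 and the last black move of step 3, the stated condition must also hold.

During step 6, all bits must be complete. A position with $t$ tail stones of each color is allowed if $t\le\mu$ and

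$$\sum_{\text{white tail cells}}e\;-\sum_{\text{black tail cells}}e=\delta_1+\dots+\delta_t .$$

A position with one more black tail stone is allowed if some white tail move makes it so. From the empty position, the plays through allowed positions are exactly those of the protocol. White always has a way to continue them.

Add two *foul cells*. Let $W$ consist of the balanced positions in which Black has no foul cell and either

- White has no foul cell and the remaining position is not allowed, or
- White has exactly one foul cell and the remaining position is allowed.

Checking the repetitions one at a time, $W$ has space $\ell^{O(1)}$, with an exponent independent of $C$. Apply Theorem 2. For large $C$, the board satisfies

$$N=h+B^2+O(B\log B)=\Theta(\ell^{C+2}). \tag{3}$$

**White wins.** Define $\varphi$ as follows. White obeys the protocol as long as Black does. If Black first departs from it by taking a foul cell, White takes the other. After any other departure, White takes one foul cell. On the next turn White takes the second, or any main cell if Black has just taken the second. No position of $W$ occurs up to this point, and the foul cells exclude one afterwards.

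Fix a partition of the tail into *dominoes* of two cells. After the foul cells are filled, $\varphi$ follows a perfect matching of the empty main cells that includes every empty domino. By Theorem 2(b), White wins on the board.

**Lower bound.** Take any winning policy $\pi_2$, and let Black obey the protocol. A white reply on a foul cell, or any other main reply that violates the protocol, produces a position of $W$. By Theorem 2(a), these replies lose, as do all control moves. Hence $\pi_2$ obeys the protocol too.

Its answers are functions $\alpha_1(\rho),\alpha_2(\rho)$. Define

$$A_i(q)=\{\alpha_i(\rho):q_i(\rho)=q\},\qquad L=\mathrm E_\rho\big[|A_1(q_1(\rho))|+|A_2(q_2(\rho))|\big].$$

Black can reach exactly $2^\lambda L$ records. For at least half of all $\rho$, the two list sizes sum to at most $2L$, so their product is at most $L^2$. Provers who answer uniformly from these lists are accepted with probability at least $1/(2L^2)$. On no-instances, therefore, $L\ge(2\omega)^{-1/2}$.

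Divide the tail into $B$ blocks of $B$ consecutive cells. After any record, Black can force any tail pattern that is balanced in every block. To do so, Black matches its black cells to its white cells within blocks, writes the multiplicities of their differences, and plays the black cells in order of nondecreasing difference. There are at least $(3^B/(2B+1))^B$ such patterns. The resulting positions are unfinished, because the control cells are empty. By Proposition 1, no-instances satisfy

$$\kappa\ge2^\lambda(2\omega)^{-1/2}\,3^{B^2}(2B+1)^{-B}. \tag{4}$$

**Upper bound.** On a yes-instance, let $\varphi$ answer according to deterministic provers who are always accepted. Only $2^{\lambda+1}$ records can occur. Use the strategy of Theorem 2(b), keeping in its final matching every empty domino that avoids the prescribed pairs.

Once step 4 has been completed according to the protocol during stage 1, the record fixes $h$ cells for the rest of the game. Such plays visit at most $2^{\lambda+1}3^{N-h}$ positions from then on.

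In every other visited position, all but at most five dominoes are empty or hold one stone of each color. At most two exceptions arise while the foul cells are being filled, one from stage 2, one from the prescribed pairs, and one from a move awaiting its reply. There are $O(B^{10})\,3^{N-B^2/2}$ positions of this kind.

This strategy may depend on the history. To obtain a policy, choose at each visited White state one move that the strategy makes there. The visited set is closed under these moves and under all black moves, and contains no state where Black can end the game. The policy therefore wins and reaches no additional state.

Any Black policy completes a saddle point. Fix a perfect matching of all cells. Let Black fill a pair containing a lone white stone if there is one, and otherwise play in an empty pair. All but at most two pairs are then always empty or of mixed color, so this policy reaches $O(N^2)\,3^{N/2}$ states.

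Since $h=O(B^2/\ell)$, Proposition 1 shows that, for large $\ell$, yes-instances satisfy

$$\kappa\le K:=2^{\lambda+2}3^{N-h}. \tag{5}$$

**The gap.** By (3)–(5), no-instances satisfy

$$\log_2(\kappa/K)\ge\tfrac12c_0\ell^{C-1}-O(\ell^{C/2+1}\log\ell).$$

For $C$ large enough in terms of $\epsilon$, this exceeds $N^{1-\epsilon}$ for all large $\ell$. The board and $K$ are computable in polynomial time, which proves the theorem. ■

Omitting steps 1–4 gives a target of logarithmic space and $N=B^2+O(B\log B)$. The same count of tail patterns then yields the boards with $\kappa\ge3^{N-O(\sqrt N\log N)}$ mentioned in Section 4.2.
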